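\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\jstar}{j^{\ast}}
\newcommand{\Df}{D_f(\nu\|\mu)}
\newcommand{\err}{\Delta_n(\nu,\mu)}
\newcommand{\finv}{(f')^{-1}}
\DeclareMathOperator{\tv}{TV}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of the Sample Complexity of\\ Approximate Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler is handed $n$ independent draws from $\mu$ and must return one of them, aiming for the law $\nu$. Block and Polyanskiy determined, up to a logarithmic factor, how many draws are needed for accuracy $\epsilon$ in total variation when an $f$-divergence $\Df$ is bounded. We give a simpler proof. With $r=d\nu/d\mu$, the optimal error lies between $\ee_\nu[(1-n/r)_+]$ and $\ee_\nu[(1-1/r)_+^n]$. The first estimate is a union bound. The second is one elementary integral, and it replaces the truncated target, normalizing constant, failure event and triangle inequality of the standard argument. A pointwise comparison with $f$ then gives the upper bound, and a single family of examples gives all three lower bounds. We also show that a prefactor $1/2$ in one of the original lower bounds is too large, and we prove that bound with $1/2-\epsilon$.
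\end{abstract}

\section{Introduction}

Suppose that we can draw from a distribution $\mu$, while what we want is one draw from another distribution $\nu$. If the likelihood ratio $r=d\nu/d\mu$ is bounded, the rejection sampler of \citet{vonneumann} solves the problem. If it is not, no fixed number of draws yields an exact sample, and \citet{bp} asked for an approximate one:
\begin{quotation}
\noindent\textit{For which $n$ can an index $\jstar$ be chosen, after seeing independent $X_1,\dots,X_n\sim\mu$, so that $X_{\jstar}$ has law $\nu$ up to an error $\epsilon$ in total variation?}
\end{quotation}
Their main result answers this question in terms of $D=\Df$. They show that
\begin{equation}\label{eq:bp}
n\ \ge\ \frac{2}{1-\epsilon}\log\Big(\frac2\epsilon\Big)\,\finv\Big(\frac{4D}{\epsilon}\Big)\vee 2
\end{equation}
draws are enough, and that, apart from constants and the logarithm, this many are needed in the worst case.

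The simplest proof of the upper bound that we know of is the clipping argument of \citet{fw}; versions of it appear in \citet[Lemma D.4]{huang} and \citet[Lemma 1]{spj}. It fixes a threshold $M$ and normalizes $r\wedge M$ to obtain a surrogate target. It then identifies the law of an accepted sample, bounds the distance from the surrogate to $\nu$, bounds the probability that nothing is accepted, and combines the two errors. Finally, it relates the clipped mass and the normalizing constant to $D$.

We compare the output with $\nu$ directly. If $\err$ is the least achievable error, then the whole result is a consequence of
\begin{equation}\label{eq:sandwich}
\ee_\nu\Big[\Big(1-\frac nr\Big)_+\Big]\ \le\ \err\ \le\ \ee_\nu\Big[\Big(1-\frac1r\Big)_+^n\Big].
\end{equation}
The left inequality is due to \citet{bp}. For the right one we attach an independent uniform variable $U_i$ to each draw and return the draw that minimizes $U_i/r(X_i)$. This rule is the \emph{uniform race} of \citet{spj}, whose main theorem is proved by running the clipping argument and then showing that the race does at least as well. Our observation is that the race is easier to analyze than the sampler it was compared with: a lower bound on its output density integrates in closed form.

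Earlier work is discussed further in Appendix~\ref{app:related}. Our contributions are as follows.
\begin{itemize}
\item In Theorem~\ref{thm:upper}, we derive \eqref{eq:bp}, with the better constants of \citet{fw}, from one integral and one pointwise inequality.
\item In Proposition~\ref{prop:linear} and Theorems~\ref{thm:lower} and~\ref{thm:fixed}, we obtain the three lower bounds of \citet{bp} from one construction. Their bound for a fixed pair $(\nu,\mu)$ assumes a growth condition on $f$, which we can drop at the price of replacing $f'(n)$ by $f'(2n)$.
\item In Appendix~\ref{app:counter}, we show that the prefactor $1/2$ in their Theorem~5 fails for some $f$. This is the one place where our bound is weaker than the printed one.
\end{itemize}
None of the proofs relies on a cited result.

\paragraph{Notation} We write $P_Y$ for the law of $Y$, $x_+=\max(x,0)$, and $\tv(P,Q)=\sup_A\,(Q(A)-P(A))$. Logarithms are natural, $1/\infty=0$, and $1/0=\infty$.

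\section{Problem Setup and Notation}\label{sec:setup}

Let $\mu,\nu$ be probability measures on an arbitrary measurable space. We do not assume that $\nu\ll\mu$. The likelihood ratio $r$ is the density of the absolutely continuous part of $\nu$, set to $\infty$ on a $\mu$-null set that carries the singular part. Thus $d\nu=r\,d\mu$ on $\{r<\infty\}$, $\ee_\mu[r]\le1$, and $\nu(r=0)=0$.

\begin{definition}\label{def:f}
Let $f:[0,\infty)\to[0,\infty]$ be convex and finite on $(0,\infty)$, with right derivative $f'$ and $f(1)=f'(1)=0$. The associated divergence is
\[
\Df=\ee_\mu[f(r)]+f'(\infty)\,\nu(r=\infty).
\]
We call $f$ \emph{superlinear} if $f'(\infty)=\infty$ and \emph{linear} otherwise. For $\lambda>0$ we put $\finv(\lambda)=\inf\{t\ge1: f'(t)\ge\lambda\}$.
\end{definition}

We read $f(t)/t$ as $f'(\infty)$ at $t=\infty$. Dropping the contribution of $\{r=0\}$ from the definition gives
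\begin{equation}\label{eq:undernu}
\ee_\nu[f(r)/r]\le\Df.
\end{equation}
If $M=\finv(\lambda)$ is finite, then $f$ has slope at least $\lambda$ to the right of $M$ and at most $\lambda$ to its left. Since $f\ge0=f(1)$, it follows that
\begin{equation}\label{eq:slopes}
\frac{f(t)}{t}\ge\lambda\Big(1-\frac Mt\Big)_+\quad\text{for } 0<t\le\infty,
\qquad\text{and}\qquad \frac{f(M)}{M}\le\lambda .
\end{equation}

Given independent $X_1,\dots,X_n\sim\mu$, a \emph{selection rule} is a random index $\jstar\in\{1,\dots,n\}$, which may depend on the draws and on further randomness. The quantity of interest is
\[
\err=\inf_{\jstar}\tv\big(P_{X_{\jstar}},\nu\big).
\]

\section{Sample Complexity of Approximate Sampling}\label{sec:main}

We treat the upper bound first and the lower bounds afterwards.

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $\mu,\nu$ and $n\ge1$ there is a selection rule such that, for every $f$ as in Definition~\ref{def:f} and every $\lambda>0$ with $M=\finv(\lambda)<\infty$,
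\begin{equation}\label{eq:upper}
\tv\big(P_{X_{\jstar}},\nu\big)\ \le\ \ee_\nu\Big[\Big(1-\frac1r\Big)_+^n\Big]\ \le\ e^{-n/M}+\frac{\Df}{\lambda}.
\end{equation}
In particular, if $\Df\le D$ with $0<D<\infty$, and $\epsilon,\gamma\in(0,1)$, then the error is at most $\epsilon$ whenever
\begin{equation}\label{eq:complexity}
n\ \ge\ \log\Big(\frac1{(1-\gamma)\epsilon}\Big)\,\finv\Big(\frac{D}{\gamma\epsilon}\Big).
\end{equation}
\end{theorem}

Any $n$ that satisfies \eqref{eq:bp} satisfies \eqref{eq:complexity} with $\gamma=1/2$, so this contains Theorem~3 of \citet{bp}.\footnote{When the divergence is zero, let $\lambda\downarrow0$ in \eqref{eq:upper} and read $\finv(0)$ as a limit from the right. The proof is also unchanged if $f$ is allowed the value $+\infty$ on $(0,\infty)$.} Two examples illustrate the statement.

\begin{example}[KL Divergence]
For $f(t)=t\log t-t+1$ we have $\finv(\lambda)=e^\lambda$, so $n\ge e^{D/(\gamma\epsilon)}\log\frac1{(1-\gamma)\epsilon}$ draws suffice.
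\end{example}

\begin{example}[R\'enyi Divergence]\label{ex:renyi}
For $a>0$ we have $(1-1/t)_+^n\le e^{-n/t}\le(at/(en))^a$. The first inequality in \eqref{eq:upper} therefore bounds the error by $(a/(en))^a\,\ee_\nu[r^a]$. In terms of the R\'enyi divergence $D_{1+a}=\frac1a\log\ee_\nu[r^a]$, it suffices to take $n\ge\frac ae\,e^{D_{1+a}}\epsilon^{-1/a}$, with no logarithmic factor.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $U_1,\dots,U_n$ be uniform on $(0,1)$, independent of each other and of the draws. Give index $i$ the score $U_i/r(X_i)$, and let $\jstar$ be the first index of least score. For $s\ge0$, a given score is at most $s$ with probability
\[
\pp\big(U_i\le s\,r(X_i)\big)\le s\,\ee_\mu[r]\le s .
\]
So, conditionally on $X_i=x$ and $U_i=u<r(x)$, index $i$ strictly beats all the others with probability at least $(1-u/r(x))^{n-1}$. Summing over $i$, we get for every measurable $A$
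\[
\pp(X_{\jstar}\in A)\ \ge\ \int_A\int_0^{1\wedge r}n\Big(1-\frac ur\Big)^{n-1}du\,d\mu
\ =\ \int_A\Big[1-\Big(1-\frac1r\Big)_+^n\Big]\,r\,d\mu .
\]
The bracket vanishes where $r=\infty$, so we may replace $r\,d\mu$ by $d\nu$. This proves the first inequality in \eqref{eq:upper}.

For the second, note that for $0<t\le\infty$,
\[
\Big(1-\frac1t\Big)_+^n\ \le\ e^{-n/t}\ \le\ e^{-n/M}+\Big(1-\frac Mt\Big)_+\ \le\ e^{-n/M}+\frac{f(t)}{\lambda t}.
\]
The middle step is trivial for $t\le M$. For $t>M$ it follows from the convexity bound $e^{-\theta y}\le\theta e^{-y}+1-\theta$ with $\theta=M/t$ and $y=n/M$. The last step is \eqref{eq:slopes}. Now put $t=r$, integrate against $\nu$, and use \eqref{eq:undernu}. The choice $\lambda=D/(\gamma\epsilon)$ gives \eqref{eq:complexity}.
\end{proof}

For the lower bounds, observe that $X_{\jstar}$ can lie in $A$ only if some $X_i$ does. Hence $\pp(X_{\jstar}\in A)\le n\mu(A)$ for every rule, and the choice $A=\{r>n\}$ gives
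\begin{equation}\label{eq:union}
\err\ \ge\ \nu(r>n)-n\,\mu(r>n)\ =\ \ee_\nu[(1-n/r)_+].
\end{equation}
This completes the proof of \eqref{eq:sandwich}. Only the law of $r$ under $\nu$ enters these bounds, so we build hard instances by prescribing that law.

\begin{lemma}\label{lem:pair}
For every random variable $R$ with values in $[1,\infty]$ and every $0<p\le1/2$, there is a pair $\mu,\nu$ such that
\[
p\,\ee\Big[\frac{f(R)}R\Big]\le\Df\le p\Big(\ee\Big[\frac{f(R)}R\Big]+2f(1/2)\Big)
\]
and $\err\ge p\,\ee[(1-n/R)_+]$ for all $n$.
\end{lemma}

\begin{proof}
On $\{0\}\cup[1,\infty]$, let $\nu$ consist of $p\,P_R$ and an atom of mass $1-p$ at $0$. Let $\mu(dt)=\nu(dt)/t$ on $[1,\infty]$, and put the remaining mass of $\mu$ at $0$. Then $r(t)=t$ on $[1,\infty]$, and this set contributes $p\,\ee[f(R)/R]$ to the divergence. Since $r(0)\in[1-p,1]$, convexity of $f$ on $[1/2,1]$ shows that the point $0$ contributes at most $2p\,f(1/2)$. The bound on the error is \eqref{eq:union}.
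\end{proof}

The three lower bounds correspond to taking $R$ infinite, constant, and heavy-tailed. The first is Proposition~4 of \citet{bp}.

\begin{proposition}[Lower Bound, Linear Case]\label{prop:linear}
If $f$ is linear, then for every $\delta>0$ there is a pair with $\Df\le\delta$ and $\inf_n\err>0$.
\end{proposition}

\begin{proof}
With $R=\infty$, Lemma~\ref{lem:pair} gives $\err\ge p$ for all $n$ and $\Df\le p\,(f'(\infty)+2f(1/2))$. Take $p$ small.
\end{proof}

\begin{theorem}[Lower Bound, Superlinear Case]\label{thm:lower}
Let $f$ be superlinear, $0<\epsilon\le1/4$, and $\delta>2f(1/2)$. There is a pair with $\Df\le\delta$ for which $\err\le\epsilon$ forces
\[
n\ \ge\ \max\bigg\{\Big(\frac12-\epsilon\Big)\finv\Big(\frac\delta{2\epsilon}\Big),\ \ \frac12\,\finv\Big(\frac\delta{2\epsilon}-2f(1/2)\Big)\bigg\}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pair} to the constant $R=\finv(\lambda)$. By \eqref{eq:slopes}, the divergence is at most $p\,(\lambda+2f(1/2))$, while $\err\le\epsilon$ forces $n\ge(1-\epsilon/p)R$. Each of the choices
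\[
(p,\lambda)=\Big(\frac{2\epsilon}{1+2\epsilon},\ \frac\delta{2\epsilon}\Big)
\qquad\text{and}\qquad
(p,\lambda)=\Big(2\epsilon,\ \frac\delta{2\epsilon}-2f(1/2)\Big)
\]
keeps the divergence at most $\delta$. They give the two terms of the maximum, and we use the better one.
\end{proof}

Under the same hypotheses, Theorem~5 of \citet{bp} states the bound $\frac12\finv(\frac{\delta}{2\epsilon})$. The last step of its proof omits an additive $f(1/2)$. With that term restored, the argument gives $\frac12\finv(\frac{\delta-f(1/2)}{2\epsilon})$, which is no larger than the second term of our maximum. Appendix~\ref{app:counter} shows that some correction is unavoidable.

The pair in Theorem~\ref{thm:lower} changes with $\epsilon$. The last bound concerns a single pair that is hard for all large $n$.

\begin{theorem}[Lower Bound, Fixed Pair]\label{thm:fixed}
Let $f$ be superlinear and $\zeta>0$.
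\begin{enumerate}
\item[(a)] There is a pair with $0<\Df<\infty$ such that, for all large $n$,
\[
\err\ \ge\ \bigg(\frac{\zeta\,\Df}{f'(2n)}\bigg)^{1+\zeta}.
\]
\item[(b)] Suppose that, for large $t$, $f'$ is an indefinite integral of $f''$ and $tf''(t)/f'(t)^{1+\zeta}$ is nonincreasing. Then (a) holds with $f'(n)$ in place of $f'(2n)$.
\end{enumerate}
\end{theorem}

Part (b) is Theorem~6 of \citet{bp}, without their factor $1/8$. The monotonicity hypothesis is part of their growth condition, and their proof also recovers $f'$ by integrating $f''$. Both parts follow from Lemma~\ref{lem:pair} with a heavy-tailed $R$; the details are in Appendix~\ref{app:fixed}.

We close by expressing the result as a rate in $n$. Take $R=2n$ in Lemma~\ref{lem:pair}, noting that $f(2n)/(2n)\le f'(2n)$, and take $\lambda=f'(m)$ in Theorem~\ref{thm:upper}. For all $D>0$ and all $m$ with $f'(m)>0$, this gives
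\[
\min\bigg\{\frac14,\ \frac{D}{2f'(2n)+4f(1/2)}\bigg\}\ \le\ \sup_{\Df\le D}\err\ \le\ \frac D{f'(m)}+e^{-n/m}.
\]
With $m$ smaller than $n$ by a logarithmic factor, this is the rate that \citet{bp} abbreviate as $\widetilde\Theta(D/f'(n))$.

\begin{thebibliography}{99}

\bibitem[Block and Polyanskiy(2023)]{bp}
A.~Block and Y.~Polyanskiy.
The sample complexity of approximate rejection sampling with applications to smoothed online learning.
In \emph{Conference on Learning Theory}, PMLR 195:228--273, 2023. We follow the numbering of arXiv:2302.04658.

\bibitem[Block and Shetty(2026)]{bs}
A.~Block and A.~Shetty.
Partition function estimation under bounded $f$-divergence.
arXiv:2602.23535, 2026.

\bibitem[Deligiannidis et~al.(2024)]{djkw}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang.
On importance sampling and independent Metropolis--Hastings with an unbounded weight function.
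arXiv:2411.09514, 2024.

\bibitem[Duffield et~al.(2007)]{dlt}
N.~Duffield, C.~Lund, and M.~Thorup.
Priority sampling for estimation of arbitrary subset sums.
\emph{Journal of the ACM}, 54(6), 2007.

\bibitem[Flamich and Wells(2024)]{fw}
G.~Flamich and L.~Wells.
Some notes on the sample complexity of approximate channel simulation.
arXiv:2405.04363, 2024.

\bibitem[Huang et~al.(2025)]{huang}
A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy, and D.~J. Foster.
Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment.
arXiv:2503.21878, 2025.

\bibitem[Kurennoy et~al.(2026)]{kyr}
A.~Kurennoy, R.~Yarullin, and F.~Reid.
Metropolis--Hastings dominates importance resampling for policy composition.
arXiv:2610.03480, 2026.

\bibitem[Li and Anantharam(2021)]{la}
C.~T. Li and V.~Anantharam.
A unified framework for one-shot achievability via the Poisson matching lemma.
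\emph{IEEE Transactions on Information Theory}, 67(5):2624--2651, 2021.

\bibitem[Li and El~Gamal(2018)]{leg}
C.~T. Li and A.~El~Gamal.
Strong functional representation lemma and applications to coding theorems.
\emph{IEEE Transactions on Information Theory}, 64(11):6967--6978, 2018.

\bibitem[Ohlsson(1998)]{ohlsson}
E.~Ohlsson.
Sequential Poisson sampling.
\emph{Journal of Official Statistics}, 14(2):149--162, 1998.

\bibitem[Shin et~al.(2026)]{spj}
S.~Shin, J.~Pang, and K.-S. Jun.
Uniform race: Parameter-free approximate rejection sampling.
arXiv:2609.34639, 2026.

\bibitem[von Neumann(1951)]{vonneumann}
J.~von Neumann.
Various techniques used in connection with random digits.
\emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Rejection Sampling}
\citet{bp} prove \eqref{eq:bp} by running rejection sampling on $\nu$ conditioned on $\{r\le M\}$. \citet{fw} clip $r$ instead and obtain \eqref{eq:complexity}, so those constants are theirs. The first inequality in \eqref{eq:slopes} is the pointwise form of their estimate $\ee_\mu[(r-M)_+]\le\Df/f'(M)$. \citet{huang} use the clipped sampler to study inference-time alignment.

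\paragraph{Races}
Ranking items by a uniform variable divided by a weight goes back to sequential Poisson sampling \citep{ohlsson} and priority sampling \citep{dlt}. \citet{spj} apply it to the present problem and show that it meets the guarantee of the clipped sampler at every threshold. Their proof uses the joint law of the winner and its score, which also underlies our integral, together with two monotonicity properties that compare the two samplers. The step that makes this comparison unnecessary is to bound the distribution function of a score by $s$ before integrating. They also obtain the bounds $(1-1/\|r\|_\infty)^n$ and $2\,\ee_\nu[r]/(en)$, both of which follow from \eqref{eq:sandwich}. The race has the same output law as independent Metropolis--Hastings started from $\mu$ \citep{spj,kyr}, and \citet{djkw} prove polynomial rates for that chain of the kind seen in Example~\ref{ex:renyi}.

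A related sampler races an infinite sequence of draws using Poisson arrival times \citep{leg}. Finite versions of it are analyzed by \citet{fw} for KL divergence and by \citet{bs} for general $f$. The earlier estimate closest in form to the right side of \eqref{eq:sandwich} comes from the generalized Poisson matching lemma of \citet{la}, which bounds the probability that the winner of the infinite race is not among the first $n$ draws by $\ee_\nu[(1-\frac1{1+r})^n]$. Our bound is slightly smaller and needs no point process.

\paragraph{Lower Bounds}
Inequality \eqref{eq:union}, the use of two-point examples, and the tail $f''/(f')^{2+\zeta}$ in the proof of Theorem~\ref{thm:fixed}(b) all come from \citet{bp}. We add the common construction of Lemma~\ref{lem:pair}, whose free parameter $p$ removes the need to normalize that tail or to track constants, and the example that proves Theorem~\ref{thm:fixed}(a).

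\section{Proofs from Section~\ref{sec:main}}

\subsection{Lower Bound for a Fixed Pair}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $b_n=f'(2n)$ in part (a) and $b_n=f'(n)$ in part (b). It is enough to find $R\ge1$ and $c>0$ with
\begin{equation}\label{eq:goal}
\ee[f(R)/R]<\infty\qquad\text{and}\qquad \ee[(1-n/R)_+]\ge c\,b_n^{-1-\zeta}\quad\text{for all large }n.
\end{equation}
Indeed, such an $R$ is unbounded, so $\ee[f(R)/R]>0$. Lemma~\ref{lem:pair} then gives $0<\Df\le Cp$ and $\err\ge cp\,b_n^{-1-\zeta}$, with $C$ independent of $p$. For small $p$ we have $cp\ge(\zeta Cp)^{1+\zeta}$, which is the claim.

(a) Let $\pp(\Lambda>s)=s^{-1-\zeta}$ for $s\ge1$, and put $R=\finv(\Lambda)$. By \eqref{eq:slopes}, $f(R)/R\le\Lambda$, which is integrable. If $\Lambda>f'(2n)$, then $R\ge2n$ and so $1-n/R\ge1/2$. Thus \eqref{eq:goal} holds with $c=1/2$.

(b) Choose $t_0\ge1$ so that the hypothesis holds on $[t_0,\infty)$, with $f'(t_0)>0$ and $f''(t_0)<\infty$. On this interval $h=f''/(f')^{2+\zeta}$ is nonincreasing and tends to zero, because it is the product of $tf''/(f')^{1+\zeta}$ and $1/(tf')$. Also $h(t_0)>0$, since otherwise $f'$ would be eventually constant. Hence there is a random variable $Z\ge t_0$ with $\pp(Z>t)=h(t)/h(t_0)$ for almost every $t\ge t_0$. Integrating this tail gives, for $n\ge t_0$,
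\[
\ee[(Z-n)_+]=\frac{f'(n)^{-1-\zeta}}{(1+\zeta)\,h(t_0)},
\qquad
\ee[f(Z)]=f(t_0)+\frac{f'(t_0)^{-\zeta}}{\zeta\,h(t_0)}<\infty .
\]
In particular $\ee[Z]<\infty$. Let $R$ have law $t\,P_Z(dt)/\ee[Z]$. Then $\ee[f(R)/R]=\ee[f(Z)]/\ee[Z]$ and $\ee[(1-n/R)_+]=\ee[(Z-n)_+]/\ee[Z]$, so \eqref{eq:goal} holds.
\end{proof}

\subsection{The Prefactor in the Superlinear Lower Bound}\label{app:counter}

We show that the conclusion of Theorem~\ref{thm:lower} cannot be replaced by $n\ge\frac12\finv(\frac\delta{2\epsilon})$. Nothing above depends on this example. Take $\epsilon=1/4$, $\delta=1$, and
\[
f(t)=0.9\,(0.99-t)_+ +1.9\,(t-1.01)_+ +(t^2-100^2)_+ .
\]
This $f$ is superlinear and satisfies Definition~\ref{def:f}, with $2f(1/2)=0.882<\delta$ and $\finv(2)=100$. The stronger conclusion would give a pair with $\Df\le1$ that needs at least $50$ draws. In fact $40$ draws suffice for every such pair.

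To see this, note that $\Df\le1$ implies $\nu\ll\mu$. Put $a=\ee_\mu[(r-1)_+]=\ee_\mu[(1-r)_+]$ and $b=\ee_\mu[(r-100)_+]$. Bounding the three terms of $f$ separately gives
\[
1\ \ge\ \Df\ \ge\ 2.8\,(a-0.01)+200\,b .
\]
Let $\varphi(t)=t\,(1-1/t)_+^{40}$. For $t\le100$ we have $\varphi(t)\le0.99^{39}(t-1)_+\le0.68\,(t-1)_+$. For $t\ge1$ we have $\varphi'(t)=(1-1/t)^{39}(1+39/t)\le1$. Therefore $\varphi(t)\le0.68\,(t-1)_++(t-100)_+$ for all $t$, and Theorem~\ref{thm:upper} yields
\[
\Delta_{40}(\nu,\mu)\le\ee_\mu[\varphi(r)]\le0.68\,a+b\le\frac{0.68}{2.8}\,(2.8\,a+200\,b)\le\frac{0.68\cdot1.028}{2.8}<\frac14 .
\]

\end{document}
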